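# Hierarchical Indexing for Case-based Prediction: The Similarity Measures That Never Lose to Chance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Faltings showed that a case which matches the query in given attributes predicts its result at least as well as a random case, on the average and for every distribution. This presumes that such a case is at hand. We determine what remains true when the most similar cases are retrieved from a finite case base. We assume independent and identically distributed cases, a similarity measure fixed beforehand, and random tie-breaking.

For a binary result, consider the majority vote of the $k$ most similar cases, with $k$ odd. The supremum of its expected error over all distributions, case base sizes and $k$ is $1/2$ if the measure is *hierarchical* (ultrametric, in the symmetric case), and $1$ for every other measure. Over hierarchical measures, we find the exact worst-case error for each $k$ and all class frequencies. It never exceeds the error of a random case if and only if $k\ge7$. Applied within the clusters of the hierarchy, the bound gives a finite-sample inequality of Cover–Hart type without smoothness assumptions. For any finite number of results, the single most similar case under a hierarchical measure is correct with probability at least the inverse perplexity of the result.

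## 1 Introduction

We consider the task of predicting a hidden *result* $Y$ from an observed *problem* $X$, typically a vector of attributes $(X_1,\dots,X_d)$. The distribution $P$ of $(X,Y)$ is unknown. We are given $n$ *cases*, drawn from $P$ independently of one another and of the query.

A *similarity measure* $s(x,x')$ ranks the cases $x'$ for the query $x$, with ties broken uniformly at random. The first $k$ cases are retrieved, and the majority of their results is the prediction. We ask for which measures this procedure can be justified without any assumption on $P$.

**Matching and retrieving** Faltings ([8]) gave such a justification for an idealized procedure. Let $Z$ be a set of attributes, or any discrete function of $X$. A case drawn from those which agree with the query in $Z$ has the correct result with probability

$$a(Z)=E\sum_y pr(Y=y\mid Z)^2 .$$

A random case has the correct result with probability $a_0=\sum_y pr(Y=y)^2$. Faltings proved that the *average weight* $W(Z)=a(Z)-a_0$ is never negative. He proposed to retrieve the match of largest weight, and asked whether this yields the most likely result.

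In a finite case base, however, the attributes which match are not fixed in advance. They depend on the query and on the cases which happen to be present.

**A best match which is almost always wrong** This difference can reverse the conclusion. Let $X_1,\dots,X_d$ be independent fair signs, let $\delta>0$ be small, and let $Y=\pm1$ satisfy

$$E[Y\mid X]=(1-\delta)\prod_i X_i+\frac{\delta}{d}\sum_i X_i .$$

A proper subset $S$ of the attributes has weight $\delta^2|S|/(2d^2)$, and the full set has a larger weight. The true weights therefore rank the cases by their number of matching attributes.

Take $n=\lfloor 2^d/\sqrt d\rfloor$ and let $d\to\infty$. An exact match exists with probability at most $1/\sqrt d$, while about $\sqrt d$ cases differ from the query in a single attribute. So the best match almost always has the opposite product $\prod_i X_i$. Each result equals its product with probability at least $1-\delta$, so the prediction is wrong with probability at least $1-2\delta-o(1)$. For average weights, the answer to Faltings' question is thus negative.

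**What can be guaranteed** For binary results, we show that the similarity measures which avoid all such failures are exactly the hierarchical ones. Under a hierarchical measure, the vote is never worse than a coin. With seven or more voters it is never worse than a random case (Theorem 5 and Corollary 6).

Under any other measure, the error can be brought arbitrarily close to $1$ by choosing $P$, $n$ and $k$ (Theorem 8). If such a measure depends only on which attributes match, and attributes may take arbitrarily many values, it can lose to a coin for each fixed $k$, even with independent attributes (Theorem 9).

Finally, a hierarchical measure with $k\ge7$ attains the accuracy $a_0+W(Z)$ of every level $Z$ of its hierarchy at once, up to the probability that fewer than $k$ cases match at that level (Theorem 10).

**Notation** Problems lie in a measurable space $\mathcal X$. The measure $s$ is a measurable real function on $\mathcal X^2$, not necessarily symmetric, and does not depend on the cases. The result is binary unless stated otherwise, and $k\le n$ is odd. We write:

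- $err(s,k,n)$ for the probability of a wrong prediction, taken over the query, the cases and the tie-breaking;
- $P(B)$ for $pr(X\in B)$, and $p_B$, $p_x$ for the distribution of $Y$ given $X\in B$ and given $X=x$;
- $c(p,q)$ for the probability of error when the true result has distribution $p$ and the $k$ votes are drawn independently from $q$. This is affine in $p$;
- $\beta_k(u)$ for the probability that a binomial variable with parameters $k$ and $u$ exceeds $k/2$.

## 2 Hierarchical similarity measures

**Definition 1.** A similarity measure is *hierarchical* if for all $x,x',z$:

$$s(x,x')>s(x,z)\ \Longrightarrow\ s(x',x)>s(x',z). \tag{H}$$

A *cluster* is a non-empty measurable set $B$ such that $s(x,x')>s(x,z)$ whenever $x,x'\in B$ and $z\notin B$. A *level* is a partition of $\mathcal X$ into countably many clusters.

For symmetric $s$, condition (H) is equivalent to the ultrametric inequality $s(x,z)\ge\min(s(x,x'),s(x',z))$. The main example is *prefix matching*: the attributes are put in order, and $s$ counts how many match before the first mismatch. Other examples are the depth to which two problems share a path in a fixed decision tree, and the value hierarchies for a single attribute discussed in [8].

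**Lemma 2.** *Let $s$ be hierarchical and $\mathcal X$ finite. Call the maximal clusters properly contained in a cluster $B$ its children. The children are disjoint. If $x$ lies in a child $C$, then $s(x,\cdot)$ is constant on $B\setminus C$. If $x\in B$ lies in no child, then $s(x,\cdot)$ is constant on $B$.*

Proof: Two clusters $C,C'$ with a common point $x$ are nested. Otherwise, $x$ would strictly prefer a point of $C\setminus C'$ to a point of $C'\setminus C$, and conversely. So the children are disjoint.

Taking $z=x$ in (H) shows that $s(x,x)\ge s(x,x')$ always holds. Hence every non-empty set $D=\{z:s(o,z)\ge t\}$ contains its centre $o$.

We claim that $D$ is a cluster. Let $x,x'\in D$ and $z\notin D$. By (H),

$$s(x,o)>s(x,z)\quad\text{and}\quad s(x',o)>s(x',z).$$

Suppose that $s(x,x')\le s(x,z)$. By (H), also $s(x',x)\le s(x',z)$. Thus $s(x,o)>s(x,x')$ and $s(x',o)>s(x',x)$. Applying (H) to both gives $s(o,x)>s(o,x')$ and $s(o,x')>s(o,x)$, a contradiction.

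Now let $x,x',z\in B$ with $s(x,x')>s(x,z)$. The cluster $\{z':s(x,z')\ge s(x,x')\}$ is contained in $B$, and contains $x$ and $x'$ but not $z$. So $x$ and $x'$ lie in a common child. Both remaining statements follow. QED

**Windows** Let $\mathcal X$ be finite, with all points of positive probability. For a query $x$, list the classes of equally similar problems in order of decreasing similarity. The *window* of size $\tau\in(0,1]$ consists of the first $\tau$ of the probability mass in this list. Of the last class that it reaches, it takes the same fraction of every point. Let $q_\tau(x)$ be the distribution of the result in the window.

The following conditioning argument is standard; see for example [3].

**Lemma 3.** *There is a random $\tau$, whose distribution depends only on $k$ and $n$, such that for every measure $s$:*

$$err(s,k,n)=E_\tau\sum_x P(x)\,c(p_x,q_\tau(x)).$$

Proof: Fix $x$ and lay out the classes in order along $[0,1]$, each with length equal to its probability. Generate each case by drawing a uniform number $U$, and then drawing from $P$ conditioned on the class which contains $U$. Ranking by $U$ is the same as ranking by similarity with random tie-breaking.

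Let $\tau$ be the $(k+1)$-th smallest of the $n$ numbers, or $1$ if $n=k$. Given $\tau$, the $k$ smallest numbers, in random order, are independent and uniform on $[0,\tau]$. So the votes are independent with distribution $q_\tau(x)$. QED

Different queries have different, overlapping windows. The windows do not form a partition, so Faltings' argument by Jensen's inequality does not apply. We use an induction over the hierarchy instead.

**Lemma 4.** *Let the result take finitely many values. Suppose that for each distribution $r$ of the result we have an affine function $\ell(\cdot,r)$, defined on the distributions $p$ whose support lies in that of $r$, such that:*

*(i) $\ell(p,p)\le\ell(p,r)$;*

*(ii) $c(p,q)\le\ell(p,r)$ for every $q$ on the segment from $p$ to $r$.*

*If $s$ is hierarchical and $Y$ has distribution $\bar p$, then $err(s,k,n)\le\ell(\bar p,\bar p)$.*

Proof: First let $\mathcal X$ be finite, and remove the points of probability zero. Fix $\tau$ and put

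$$cost(C)=\sum_{x\in C}P(x)\,c(p_x,q_\tau(x)).$$

We show by induction on the number of points that every cluster $B$ with $P(B)\ge\tau$ satisfies

$$cost(B)\le P(B)\,\ell(p_B,p_B). \tag{1}$$

Split $B$ into its children and the set of remaining points. Since $\ell(\cdot,p_B)$ is affine, it is enough to show for each non-empty part $C$ that

$$cost(C)\le P(C)\,\ell(p_C,p_B). \tag{2}$$

There are three kinds of parts.

- *A child with $P(C)\ge\tau$.* Then (2) follows from the induction hypothesis and (i).
- *A child with $P(C)<\tau$.* By Lemma 2, all $x\in C$ have the same window. It consists of $C$ and the fraction $\theta=(\tau-P(C))/(P(B)-P(C))$ of $B\setminus C$. Its result distribution
$$q=\frac{(1-\theta)P(C)\,p_C+\theta P(B)\,p_B}{\tau}$$
lies on the segment from $p_C$ to $p_B$. As $cost(C)=P(C)\,c(p_C,q)$, (2) follows from (ii).
- *The set of remaining points.* By Lemma 2, $q_\tau(x)=p_B$ for these points, and (ii) applies again.

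This proves (1). Taking $B=\mathcal X$ and using Lemma 3 settles the finite case.

For a general $P$, let $P_N$ be the empirical distribution of $N$ independent draws, and let $\bar p_N$ be its result distribution. The error under $P_N$ is at most $\ell(\bar p_N,\bar p_N)\le\ell(\bar p_N,\bar p)$. Its expectation is therefore at most $\ell(\bar p,\bar p)$. As $N\to\infty$, the probability that $n+1$ draws from $P_N$ use distinct members of the sample tends to $1$. Given this event, they are independent draws from $P$. So the expected error under $P_N$ tends to the error under $P$. QED

**The exact worst case** Put $e_k(0)=0$, and for $0<\varepsilon\le1/2$ define

$$e_k(\varepsilon)=\varepsilon+\varepsilon\int_\varepsilon^{1/2}\frac{\beta_k(u)}{u^2}\,du .$$

**Theorem 5.** *Let $s$ be hierarchical, and let the rarer of the two results have probability $\varepsilon$. Then for every $n\ge k$:*

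$$err(s,k,n)\le e_k(\varepsilon).$$

*For each $k$ and $\varepsilon$, this bound is the supremum of the error over all such $s$, $P$ and $n$.*

Proof: Write $\beta=\beta_k$. Let the results be $0$ and $1$, and identify a distribution with its probability of $1$. Then

$$c(p,q)=p+(1-2p)\,\beta(q).$$

Extend $e=e_k$ to $[0,1]$ by $e(1-r)=e(r)$. For $0<r\le1/2$, differentiation and integration by parts give

$$e'(r)=\int_r^{1/2}\frac{\beta'(u)}{u}\,du,\qquad e(r)-r\,e'(r)=\beta(r). \tag{3}$$

So $e'$ decreases and vanishes at $1/2$, and $e$ is concave on $[0,1]$. Let

$$\ell(p,r)=e(r)+e'(r)(p-r)$$

be its tangent at $r$, with $\ell(0,0)=\ell(1,1)=0$. Condition (i) of Lemma 4 holds by concavity.

For $0<r\le1/2$, (3) gives $e'(r)\ge2\int_r^{1/2}\beta'(u)\,du=1-2\beta(r)$. Hence

$$\ell(p,r)=\beta(r)+p\,e'(r)\ \ge\ \beta(r)+p\,(1-2\beta(r))=c(p,r).$$

By symmetry, the same holds for $1/2<r<1$, and it is trivial for $p=r\in\{0,1\}$. In particular $c(p,p)\le\ell(p,p)\le\ell(p,r)$. So condition (ii) holds at both ends of the segment. It holds in between because $c(p,q)$ is monotone in $q$. Lemma 4 now gives the bound.

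For sharpness, let $X$ be uniform on $[0,1]$ and take the hierarchical measure

$$s(x,x')=-\max(x,x'). \tag{4}$$

Let $Y$ be a fair coin if $X\le2\varepsilon$, and $0$ otherwise. For a query $x$, all cases in $[0,x]$ tie for first place. Given that there are at least $k$ of them, the votes are independent, and each is $1$ with probability $\min(1/2,\varepsilon/x)$. As $n\to\infty$, the error therefore tends to

$$\varepsilon+\int_{2\varepsilon}^1\beta(\varepsilon/x)\,dx=e_k(\varepsilon).$$

QED

The supremum is already approached by prefix matching on binary attributes. Let $X_i$ indicate whether $X\le1-i/d$. When the $n+1$ problems fall into different intervals of this grid, prefix matching gives the same ranking as (4). The probability of this tends to $1$ as $d\to\infty$.

**Seven cases suffice** Let $b_k=\beta_k'(1/2)=k\binom{k-1}{(k-1)/2}2^{1-k}$. This is the mean absolute value of a sum of $k$ fair signs, so $b_k\le\sqrt k$. For $k\ge3$, put

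$$\gamma_k=\frac{k+b_k}{k-1}\ \le\ 1+\frac1{\sqrt k-1}.$$

**Corollary 6.** *Under a hierarchical measure, for every distribution and every $n\ge k$:*

*(a) The error is at most $1/2$.*

*(b) For $k\ge3$, the error is at most $\gamma_k\varepsilon$. No smaller factor holds for all hierarchical measures.*

*(c) For $k\ge7$, the error is at most $2\varepsilon(1-\varepsilon)=1-a_0$, the error of a random case. For each of $k=1,3,5$, this fails for some hierarchical measure.*

Proof: (a) The maximum of $e_k$ is $e_k(1/2)=1/2$.

(b) By concavity and Theorem 5, the best factor is $e_k'(0)$. Let $k=2j+1$ and $v=1-2u$, so that $\beta_k'(u)=b_k(1-v^2)^j$. The integrals $I_j=\int_0^1(1-v^2)^j\,dv$ satisfy $b_kI_j=1$ and $I_{j-1}=\frac{k}{k-1}I_j$. By (3),

$$e_k'(0)=b_k\int_0^1(1+v)(1-v^2)^{j-1}\,dv=\frac{k}{k-1}+\frac{b_k}{k-1}.$$

(c) By the definition of $e_k$, it is enough to show that $\beta_k(u)\le2u^2$ on $[0,1/2]$. On this interval $\beta_k$ decreases with $k$, by the classical identity

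$$\beta_k(u)-\beta_{k+2}(u)=\binom{k}{j}(1-2u)\,(u(1-u))^{j+1}.$$

For $k=7$ and $0\le v<1$, we have

$$\frac{\beta_7(u)}{u^2}=\frac{16-3v-22v^2-6v^3+10v^4+5v^5}{8}\le2,$$

because $10v^4+5v^5\le22v^2$.

For the last claim, note that $e_k(\varepsilon)$ and $2\varepsilon(1-\varepsilon)$ have the same value and slope at $1/2$. Their second derivatives there are $-2b_k$ and $-4$. The numbers $b_1=1$, $b_3=3/2$ and $b_5=15/8$ are all below $2$. So $e_k(\varepsilon)>2\varepsilon(1-\varepsilon)$ for $\varepsilon$ slightly below $1/2$, and the sharpness in Theorem 5 applies. QED

The table shows some worst-case errors. Its second row has the class frequencies of the company example in [8].

| $\varepsilon$ | $k=1$ | $k=3$ | $k=5$ | $k=7$ | random case |
|---|---|---|---|---|---|
| 0.1 | 0.2609 | 0.1960 | 0.1674 | 0.1522 | 0.1800 |
| 0.4 | 0.4893 | 0.4840 | 0.4801 | 0.4770 | 0.4800 |

**More than two results** When a single case is retrieved, the exact worst case can be found for any finite number of results. Let $|\cdot|$ be the Euclidean norm. For a distribution $p$, put

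$$h(p,u)=\min\{|q|^2: q\text{ a distribution with }u\,q_y\le p_y\text{ for all }y\},$$

$$A(p)=\frac12|p|^2+\frac12\int_0^1h(p,u)\,du .$$

Let $H(p)$ be the entropy of $p$ in nats, so that $e^{H(p)}$ is its perplexity.

**Theorem 7.** *Let $s$ be hierarchical, and let $Y$ have distribution $p$ on $L$ values. For every $n\ge1$, the most similar case has the correct result with probability at least*

$$A(p)\ \ge\ e^{-H(p)}\ \ge\ 1/L .$$

*For each $p$, the infimum of this probability over all such $s$, $P$ and $n$ is $A(p)$.*

Proof: Here $c(p,q)=1-\langle p,q\rangle$. The function $h(\cdot,u)$ is convex, since mixing feasible points for $p$ and $p'$ gives a feasible point for their mixture. So $A$ is convex. Also $h(p,u)\le|p|^2$, and hence $A(p)\le|p|^2$.

Fix a distribution $r$. On the distributions with support in that of $r$, choose an affine function $T_r\le A$ with $T_r(r)=A(r)$. It exists because $r$ is in the relative interior of this set.

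Let $\delta_y$ be the point mass at some $y$ in the support of $r$, and let $r^t=(1-t)r+t\delta_y$. For $u\le1-t$ we have $h(r^t,u)\le h(r,u/(1-t))$. For larger $u$ we use $h(r^t,u)\le|r^t|^2$. Thus

$$\begin{aligned}A(r^t)&\le(1-t)\Big(A(r)-\tfrac12|r|^2\Big)+\tfrac12(1+t)\,|r^t|^2\\&=(1-t)A(r)+t\,r_y+O(t^2).\end{aligned}$$

On the other hand, $A(r^t)\ge T_r(r^t)=(1-t)A(r)+t\,T_r(\delta_y)$. Letting $t\to0$ gives $T_r(\delta_y)\le r_y$.

Therefore $T_r(p)\le\langle p,r\rangle$ for every $p$ in the domain of $T_r$. Also $T_r(p)\le A(p)\le\langle p,p\rangle$. So $T_r(p)\le\langle p,q\rangle$ for all $q$ on the segment from $p$ to $r$. Lemma 4 applies with $\ell(p,r)=1-T_r(p)$ and gives the bound $A(p)$.

For sharpness, let $G_y(u)=\min(p_y,\lambda)$, where $\lambda$ is chosen so that $\sum_yG_y(u)=u$. Any vector $F\le p$ with sum $u$ satisfies

$$\langle G,F-G\rangle=\sum_y(G_y-\lambda)(F_y-G_y)\ge0,$$

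and so $|F|\ge|G|$. This shows that $h(p,u)=|G(u)|^2/u^2$.

Now take the measure (4), with $X$ uniform and $pr(Y=y\mid X=u)=G_y'(u)$. As $n\to\infty$, the probability of a correct prediction tends to

$$\int_0^1\sum_yG_y'(u)\,\frac{G_y(u)}{u}\,du=\frac12|p|^2+\frac12\int_0^1\frac{|G(u)|^2}{u^2}\,du=A(p),$$

where we integrated by parts. Jensen's inequality, applied to the left-hand side, gives

$$\ln A(p)\ge\int_0^1\sum_yG_y'(u)\ln\frac{G_y(u)}{u}\,du=\sum_y(p_y\ln p_y-p_y)+1=-H(p).$$

Finally, $H(p)\le\ln L$. QED

## 3 Dealing with other similarity measures

A single violation of (H) is enough to destroy the guarantee.

**Theorem 8.** *For every similarity measure $s$, with a binary result:*

$$\sup_{P,\,n,\,k}err(s,k,n)=\begin{cases}1/2&\text{if $s$ is hierarchical,}\\ 1&\text{otherwise.}\end{cases}$$

*In the second case, it suffices to use $k\ge7$ and distributions on at most three problems.*

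Proof: The first case follows from Corollary 6(a), with equality when $Y$ is a fair coin independent of $X$. For the second case, let the results be $\pm1$ and fix $0<\delta\le1/4$.

Suppose first that $s(x,x')>s(x,x)$ for some $x,x'$. Give $x$ probability $1-\delta$ and result $+1$, and give $x'$ probability $\delta$ and result $-1$. For fixed $k$ and $n\to\infty$, the query $x$ retrieves only copies of $x'$. The limiting error is at least $1-\delta$.

Otherwise, every problem is at least as similar to itself as to any other. As (H) fails, there are $x,x',z$ with

$$s(x,x)\ge s(x,x')>s(x,z),\qquad s(x',x)\le s(x',z)\le s(x',x').$$

These inequalities force the three points to be distinct. With $\mu=(1-\delta-\delta^2/4)/(2-\delta)>\delta$, define $P$ by the following table.

| problem | probability | mean result |
|---|---|---|
| $x$ | $\mu$ | $1-\delta$ |
| $x'$ | $1-\delta-\mu$ | $-1$ |
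| $z$ | $\delta$ | $+1$ |

Then $E[Y]=\delta-\delta^2/4$. Consider the windows of size $1-\delta$.

The window of $x$ omits exactly $z$. The integral of $Y$ over it is $E[Y]-\delta=-\delta^2/4$.

The window of $x'$ omits mass $\delta$ from the least similar class, which contains $x$. At most half of the mass of this class belongs to $z$, so its mean result is at most $1-\delta/2$. The integral of $Y$ over this window is thus at least $E[Y]-\delta(1-\delta/2)=\delta^2/4$.

Now let $n\to\infty$ with $k/n\to1-\delta$. The variable $\tau$ of Lemma 3 tends to $1-\delta$ in probability, and windows depend continuously on $\tau$. By the law of large numbers, with probability tending to $1$ the vote is $-1$ at $x$ and $+1$ at $x'$. The error is therefore at least $(1-\delta)(1-\delta/2)-o(1)$. Letting $\delta\to0$ completes the proof. QED

**Measures based on matching attributes** The last construction takes $k$ close to $n$. For measures of the kind proposed in [8], failure occurs for every $k$, and independence of the attributes does not prevent it.

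Let $\mathcal X=\mathbb N^d$, and let

$$s(x,x')=w(\{i:x_i=x_i'\})$$

for an arbitrary real function $w$ on sets of attributes. Consider the condition

$$w(S\cap T)=\min(w(S),w(T))\quad\text{for all }S,T. \tag{5}$$

Under (5), each non-empty family $\{S:w(S)\ge t\}$ consists of the supersets of one set, and these sets form a chain. So (5) describes prefix matching on ordered groups of attributes. It excludes every weighted count of matches which has two positive weights.

**Theorem 9.** *If (5) holds, $s$ is hierarchical. Otherwise, for every odd $k$ there are $n$ and $P$ with $err(s,k,n)>0.55$, where the attributes are statistically independent and determine the binary result.*

Proof: Condition (5) makes $w$ monotone. If $x$ matches $x'$ in $S$ and $x'$ matches $z$ in $T$, then $x$ matches $z$ at least in $S\cap T$. This gives the ultrametric inequality.

Now let (5) fail. Put $n=m^4$ and let $m\to\infty$ through even numbers. We will choose a set $D$ of attributes, which are held constant, and one or two *active* attributes. All others are made uniform on $m^5$ values, so that with probability tending to $1$ no case matches the query in any of them.

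If $w$ is not monotone, choose $D$ and $i\notin D$ with $w(D\cup\{i\})<w(D)$. Let $X_i$ be a fair bit and $Y=X_i$. The retrieved cases are those which differ from the query in $X_i$, and the error tends to $1$.

If $w$ is monotone, there are $S,T$ with $w(S\cap T)<t=\min(w(S),w(T))$. Let $D\supseteq S\cap T$ be maximal with $w(D)<t$. It contains neither $S$ nor $T$, so there are distinct $i\in S\setminus D$ and $j\in T\setminus D$. By maximality, and after exchanging names if necessary,

$$w(D\cup\{i\})\ge w(D\cup\{j\})>w(D).$$

Define the active attributes and the result as follows:

- With probability $3/4$, $X_i$ is uniform on $m^2$ *common* values. Otherwise it is uniform on $m^5$ *rare* values.
- $X_j$ is uniform on $m^3$ values.
- $Y=f(X_i)\,g(X_j)$, where $f$ is $+1$ on common and $-1$ on rare values, and $g$ takes each sign on half of the values.

With probability tending to $1$, no case matches the query in a rare value, and none matches it in both $i$ and $j$. Retrieval depends only on the sets of matching attributes. Given these sets and the query, the unmatched active attributes of the cases are independent. Each is conditioned only on avoiding one value, whose probability tends to $0$.

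If the query has a rare value, about $m$ cases match it in $j$, and the voters are among them. Each has the opposite result with probability tending to $3/4$. The error tends to $\beta_k(3/4)\ge3/4$.

If the query has a common value, about $3m^2/4$ cases match it in $i$, and about $m$ in $j$. Even if these two kinds of match tie, all voters match in $i$ with probability tending to $1$. Their values of $g$ are asymptotically fair signs, and the error tends to $1/2$.

The limiting error is thus at least $\frac14\cdot\frac34+\frac34\cdot\frac12=\frac9{16}>0.55$. QED

## 4 Using hierarchies as case indices

So far, retrieval has been compared with predictions which ignore the problem. The same bounds also compare it with predictions made at any level of the hierarchy.

**Comparing with a level** Identify a level $Z$ with the variable that names the cluster containing $X$. Let $err^*(Z)$ be the error of predicting the most likely result given $Z$. Let $m_k(Z)$ be the probability that fewer than $k$ cases lie in the cluster of the query. If $Z$ has $M$ clusters, then

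$$m_k(Z)\le\frac{kM}{n+1}. \tag{6}$$

Indeed, at most $kM$ of the $n+1$ problems lie in clusters containing at most $k$ of them, and the query is exchangeable with the cases.

**Theorem 10.** *Let $s$ be hierarchical. For every distribution, every $n\ge k$ and every level $Z$:*

*(a) For a binary result and $k\ge3$,*
$$err(s,k,n)\le\gamma_k\,err^*(Z)+m_k(Z).$$

*(b) For a binary result and $k\ge7$,*
$$1-err(s,k,n)\ge a_0+W(Z)-m_k(Z).$$

*(c) For any finite number of results,*
$$1-err(s,1,n)\ge e^{-H(Y\mid Z)}-m_1(Z).$$

Proof: Let $B$ be a cluster of $Z$ with $P(B)>0$. Condition on the event that $B$ contains the query and exactly $n'\ge k$ cases. All retrieved cases are then among these $n'$. They and the query are independent draws from $P$ conditioned on $B$, and $s$ is hierarchical on $B$. So Corollary 6 and Theorem 7 apply with result distribution $p_B$.

The conditional error is therefore at most $\gamma_k\min_y p_B(y)$ in (a), at most $1-|p_B|^2$ in (b), and at most $1-e^{-H(p_B)}$ in (c). Bound the error by $1$ when $n'<k$, and average over $B$. This gives (a) and (b). Part (c) follows in the same way, using the convexity of the exponential. QED

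The retrieval procedure does not refer to $Z$. So each bound holds for whichever level is most favourable, however many irrelevant attributes come after it.

**Match weights as guarantees** Suppose that the attributes are discrete and follow a probabilistic network. Number them so that parents come first, and use prefix matching. The first $j$ attributes define a level $Z_j$.

Write $W(U\mid V)=W(U,V)-W(V)$. Theorem 5 of [8] states that $W(U\mid V)+W(U'\mid V)\le W(U,U'\mid V)$ when $U$ and $U'$ are independent given $V$. Apply this to $X_i$ and its other predecessors, given its parents $pa_i$. It shows that $W(X_i\mid pa_i)\le W(Z_i)-W(Z_{i-1})$. For a binary result and $k\ge7$, Theorem 10(b) then gives

$$1-err(s,k,n)\ \ge\ a_0+\max_j\Big[\sum_{i\le j}W(X_i\mid pa_i)-m_k(Z_j)\Big].$$

Faltings' sum of local weights thus bounds the accuracy of an actual retrieval procedure.

**Converting an arbitrary measure** Given any measure $s$, set aside $M$ further cases as landmarks. Let $Z(x)$ be the index of the landmark most similar to $x$, taking the first in case of ties. This partition is also used by the prototype rule of [10]. Put $s'(x,x')=1$ if $Z(x)=Z(x')$, and $0$ otherwise.

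**Corollary 11.** *For a binary result and $k\ge7$, averaging also over the landmarks:*

$$err(s',k,n)\le\min\Big\{1-a_0,\ \ \gamma_k\,err(s,1,M)+\frac{kM}{n+1}\Big\}.$$

Proof: Given the landmarks, $s'$ is hierarchical and $Z$ is a level. The first bound is Corollary 6(c). Copying the result of the most similar landmark is a prediction based on $Z$, so the average of $err^*(Z)$ is at most $err(s,1,M)$. Theorem 10(a) and (6) give the second bound. QED

## 5 Discussion

The classical bounds on nearest neighbour error concern the limit of an infinite case base ([5, 7]). Consistency in separable ultrametric spaces is also known ([4, 12]). The finite-sample bounds of [3] depend on the mass of an effective decision boundary, and so on the regularity of the problem. Theorem 10 involves only the result distribution in each cluster and the chance of finding enough cases there. Inside a cluster, the result may depend on the problem in any way.

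Other distribution-free guarantees for finite samples have been obtained by designing new rules. Examples are rules with monotone error ([2, 13]) and rules which compete on every group of a hierarchy ([6]). Bleakley and Ramdas ([1]) study the setting of one example per class. They show that the nearest neighbour can lose to chance on the real line, and construct other rules which do not. Our results concern the ordinary $k$-nearest neighbour rule. To our knowledge, neither the characterization in Theorem 8 nor the exact worst cases in Theorems 5 and 7 were known.

The closest earlier idea comes from decision theory. Geanakoplos ([9]) showed that information which does not form a partition still never harms an agent when its possibility sets are suitably nested, and proved a converse. His agent knows the distribution and acts optimally. The induction in Lemma 4 is of the same kind, and also resembles the be-the-leader argument of [11]. A vote of $k$ sampled cases is not an optimal action. The functions $e_k$ and $A$ account exactly for the difference, and their tangents are proper scoring rules in the sense of [14].

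Our guarantees are averages over the case base. They require that the hierarchy be chosen independently of the cases which vote, for example from a separate part of the data. For more than two results we have treated only the retrieval of a single case. We do not know whether a plurality vote under a hierarchical measure is always correct with probability at least $1/L$.
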